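# Worst-case reversibility in the resource theory of asymmetric distinguishability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Wilde showed that many copies of a quantum box, that is, a pair of states, can be distilled into classical bits of asymmetric distinguishability and diluted back at asymptotically no loss. The number of copies needed depends on the box. This paper determines what such a round trip can guarantee for every box. We consider protocols that measure $n$ copies of a known finite-dimensional box and prepare one copy from the outcome, reproducing the second state exactly. We take the worst case over all boxes in all dimensions. For protocols that pass through bits of asymmetric distinguishability, we find the worst-case fidelity and trace-distance error exactly, and the error is asymptotic to $\sqrt{\ln n/(2n)}$. For protocols that keep an arbitrary classical record, the worst-case fidelity is exactly $n/(n+1)$, and the worst-case trace-distance error is $\Theta(\ln n/n)$. This quadratic improvement requires entangled measurements, since separable measurements give $\Theta(1/\sqrt n)$. The results for bits and for unrestricted measurements also hold when $nm$ copies are converted to $m$ copies, for every $m$. Hence the round trip does not converge uniformly in the box at any positive rate.

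## I. Introduction

A currency is useful when a resource can be exchanged for it and later bought back. In the resource theory of asymmetric distinguishability, initiated by Matsumoto [1] and developed by Wang and Wilde [2], the resource is a *box* $(\rho,\sigma)$. This is a system prepared in one of two known states, without a record of which one. Any quantum channel may be applied to it. A transformation may approximate the first target state, but it must produce the second exactly. When the second state is a Gibbs state, this rule says that an input in equilibrium gives an output in equilibrium.

The currency introduced in [2] consists of *bits of asymmetric distinguishability*, which are boxes of two diagonal qubit states. A central result of that work is that the theory is asymptotically reversible: a box can be distilled into this currency, and diluted from it, at the same rate $D(\rho\Vert\sigma)$. In particular, a quantum box can be stored in a classical memory when enough copies are available. With one copy and no error, classical storage is possible only for commuting states, because a classical record can be broadcast [3].

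How many copies are enough? Asymptotic expansions answer this question in terms of parameters of the box, such as its relative entropy variance. These parameters are unbounded, and so the expansions give no number of copies that works for every box. Wang and Wilde proposed a finer study of reversibility, in the spirit of the work of Kumagai and Hayashi on entanglement [4]. Here we carry out such a study in the worst case over boxes.

The task is the *round trip*
$$
(\rho^{\otimes n},\sigma^{\otimes n})\ \longrightarrow\ (p,q)\ \longrightarrow\ (\widetilde\rho,\sigma), \tag{1}
$$
where $p$ and $q$ are probability distributions and $\widetilde\rho$ should be close to $\rho$. One cannot simply guess the state and prepare the guess, because any chance of mistaking $\sigma$ for $\rho$ then spoils the exact reproduction of $\sigma$. The protocol of [2] takes $p$ and $q$ to be binary. We determine the best guarantee of this kind, and how much larger records can improve it.

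## II. Main results

All systems are finite-dimensional. A protocol may depend on the box, and its classical record may have any finite size. The worst case is taken over all boxes in all dimensions. Our findings are as follows.

1. For round trips through bits of asymmetric distinguishability, we determine the worst-case fidelity and trace-distance error for every $n$ (Theorem 1).

2. With an arbitrary classical record, the worst-case fidelity is exactly $n/(n+1)$, and separable measurements attain it. Their worst-case trace-distance error is $\Theta(1/\sqrt n)$ (Theorem 2).

3. With joint measurements, every box admits a round trip with trace-distance error $O(\ln n/n)$, and this order is optimal (Theorem 3). This is our main result.

4. For bits and for joint measurements, the same bounds govern the conversion of $nm$ copies into $m$ copies, however large $m$ is (Section III D).

| Protocol | Worst-case infidelity | Worst-case trace distance |
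|---|---|---|
| Through bits | $1-\frac{n}{n+1}(n+1)^{-1/n}$ | $(1+o(1))\sqrt{\ln n/(2n)}$ |
| Separable measurement | $\frac1{n+1}$ | $\Theta(1/\sqrt n)$ |
| Joint measurement | $\frac1{n+1}$ | $\Theta(\ln n/n)$ |

Thus guaranteeing trace-distance error $\varepsilon$ takes $\Theta(\varepsilon^{-2}\ln\frac1\varepsilon)$ copies with the currency of [2], and $\Theta(\varepsilon^{-1}\ln\frac1\varepsilon)$ copies with the best classical record.

The closest earlier results concern two-outcome protocols. These were studied by Buscemi and Gour [5], and their one-shot performance was bounded in [2] and by Buscemi, Sutter, and Tomamichel [6]. The relations between smooth min- and max-relative entropies needed to apply those bounds were sharpened in [7] and by Regula, Lami, and Datta [8]. For $n=1$, the achievability part of Theorem 1 follows from [8].

Lipka-Bartosik *et al.* [9] obtained second-order rates for fixed boxes with commuting targets. Measure-and-prepare protocols for *unknown* states have errors that depend on the dimension [10]. Song and Zong [11] showed that a single copy of a pair of states admits no dimension-independent compression with small loss of mutual information. We know of no earlier determination of the worst-case error in (1).

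Our proofs borrow several ideas. Applying a minimax theorem and then measuring in the eigenbasis of the dual variable is the method of Jain and Nayak [12], also used in [2, 7]. Lemma 1 rests on Csiszár's conditioning argument [13]. The joint measurement behind Theorem 3 is modeled on Kennedy's receiver [14], with fluctuation operators [15] in place of optical modes. The converse in Appendix D 1 is a many-level form of a support obstruction like that in Matsumoto's example [16].

## III. Round trips through a classical memory

A round trip is a measure-and-prepare channel
$$
\mathcal N(\theta)=\sum_x \operatorname{Tr}[\Lambda_x\theta]\,\xi_x \tag{2}
$$
that satisfies $\mathcal N(\sigma^{\otimes n})=\sigma$. Here $\{\Lambda_x\}_x$ is a POVM on $n$ copies, and each $\xi_x$ is a state of one copy. We distinguish three classes of channels of the form (2).

- In $\mathsf{bit}$, the POVM has two outcomes and is otherwise arbitrary.
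- In $\mathsf{sep}$, each $\Lambda_x$ is a sum of tensor products of $n$ positive semi-definite operators. This class includes adaptive measurements of one copy at a time.
- In $\mathsf{all}$, the POVM is unrestricted.

For a class $\mathsf X$, define
$$
\varepsilon^{\mathsf X}_n(\rho,\sigma):=\min_{\mathcal N}\tfrac12\Vert\mathcal N(\rho^{\otimes n})-\rho\Vert_1,\qquad
F^{\mathsf X}_n(\rho,\sigma):=\max_{\mathcal N}F(\mathcal N(\rho^{\otimes n}),\rho). \tag{3}
$$
Both optimizations are over $\mathcal N\in\mathsf X$ with $\mathcal N(\sigma^{\otimes n})=\sigma$, and $F(\xi,\rho):=\Vert\sqrt\xi\sqrt\rho\Vert_1^2$. The worst-case quantities are
$$
\varepsilon^{\mathsf X}_n:=\sup_{\rho,\sigma}\varepsilon^{\mathsf X}_n(\rho,\sigma),\qquad F^{\mathsf X}_n:=\inf_{\rho,\sigma}F^{\mathsf X}_n(\rho,\sigma). \tag{4}
$$

### A. Bits of asymmetric distinguishability

In [2], $\log_2M$ approximate bits of asymmetric distinguishability are represented by the box
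$$
\big(\operatorname{diag}(1-\varepsilon,\varepsilon),\ \operatorname{diag}(1/M,1-1/M)\big).
$$
Allowing $M=\infty$, every pair of binary distributions has this form. So $\mathsf{bit}$ describes exactly the protocols that distill to this currency and then dilute from it.

For $v\in[0,1]$, set
$$
e_n(v):=\tfrac12\Big(v^n+\sqrt{v^{2n}+4(1-v)(1-v^n)}\Big). \tag{5}
$$

**Theorem 1.** *For every $n\ge1$,*
$$
F^{\mathsf{bit}}_n=\frac{n}{n+1}\,(n+1)^{-1/n},\qquad \varepsilon^{\mathsf{bit}}_n=\min_{v\in[0,1]}e_n(v). \tag{6}
$$
*As $n\to\infty$, $\varepsilon^{\mathsf{bit}}_n=(1+o(1))\sqrt{\ln n/(2n)}$.*

For example, one copy gives fidelity $1/4$ and error $4/5$. Achievability follows from the inequality
$$
D_{\min}^{v^n}(\rho^{\otimes n}\Vert\sigma^{\otimes n})\ \ge\ \inf_{\xi:\,F(\xi,\rho)\ge v}D_{\max}(\xi\Vert\sigma),\qquad 0<v<1, \tag{7}
$$
which we prove in Appendix B. In the language of [2], the distinguishability distilled from $n$ copies with error $v^n$ pays for one copy at fidelity $v$. For $n=1$, a stronger inequality is proved in [8].

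### B. Separable measurements

A two-outcome protocol fixes in advance the quality of the copy that it tries to make. A larger record lets the quality depend on the strength of the evidence found.

**Theorem 2.** *For every $n\ge1$,*
$$
F^{\mathsf{sep}}_n=F^{\mathsf{all}}_n=\frac n{n+1}, \tag{8}
$$
$$
\frac1{9\sqrt n}\le\varepsilon^{\mathsf{sep}}_n\le\frac1{\sqrt{n+1}}. \tag{9}
$$

The lower bound in (9) holds already for a qubit box, which depends on $n$.

### C. Joint measurements

By (8), joint measurements do not improve the worst-case fidelity. They do improve the worst-case trace distance, which is the error criterion of [2]. Let $\lambda_n>0$ be the unique solution of
$$
\int_0^1\frac{dv}{1+\lambda_n-v^n}=1. \tag{10}
$$
Appendix A shows that $\lambda_n=(1+o(1))\ln n/n$.

**Theorem 3.** *There is a universal constant $C$ such that, for every $n\ge2$,*
$$
\lambda_n\le\varepsilon^{\mathsf{all}}_n\le C\,\frac{\ln n}{n}. \tag{11}
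$$
*Among boxes with $\frac12\Vert\rho-\sigma\Vert_1\ge\frac14$, the worst-case error is $(1+o(1))\ln n/n$.*

The proof gives $C=2.4\times10^5$, which we have not optimized.

The upper bound splits into two cases. If about $n/\ln n$ copies distinguish the states with constant bias, then half of the copies yield $\log_2 n$ bits of asymmetric distinguishability. These bits pay for acting on the most extreme outcome seen among the remaining copies.

Otherwise no such bits are available. The obstacle is then coherence between typical and rare subspaces of $\sigma$. Detecting a rare event copy by copy multiplies its probability by about $n$ under both hypotheses. We instead use collective operators $L=n^{-1/2}\sum_{l=1}^n(K-\operatorname{Tr}[\sigma K])^{(l)}$, where the superscript labels the copy. The mean of $L^\dagger L$ under $\sigma^{\otimes n}$ does not grow with $n$, whereas its mean under $\rho^{\otimes n}$ is at least $n|\operatorname{Tr}[(\rho-\sigma)K]|^2$. Appendix C shows that $O(\ln n)$ such operators suffice, and combines them into a single observable.

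### D. Many output copies and other consequences

Since the achievability bounds do not depend on the box, they apply to $(\rho^{\otimes m},\sigma^{\otimes m})$. Appendix D proves the converse bounds for $\mathsf{bit}$ and $\mathsf{all}$ with boxes of this form, for every $m$. Therefore (6), (11), and the value $F_n^{\mathsf{all}}=n/(n+1)$ also hold for the worst-case round trip from $nm$ copies to $m$ copies.

For a fixed box and $n\ge2$, the error of this round trip tends to zero as $m\to\infty$ [2]. Its supremum over boxes, however, stays at least $\lambda_n$.

Theorem 3 also compares different quantum extensions of the relative entropy. Let $\mathbf D$ obey data processing and equal the relative entropy on commuting pairs. An example is the Belavkin–Staszewski relative entropy. Applying data processing to both arrows in (1) gives a state $\widetilde\rho$, the same for all such $\mathbf D$, with
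$$
\tfrac12\Vert\widetilde\rho-\rho\Vert_1\le C\frac{\ln n}n,\qquad \mathbf D(\widetilde\rho\Vert\sigma)\le D(p\Vert q)\le nD(\rho\Vert\sigma). \tag{12}
$$
After smoothing by a small $\varepsilon$, every such quantity is thus at most $O(\varepsilon^{-1}\ln\frac1\varepsilon)\,D(\rho\Vert\sigma)$. Passing instead through the bound on the smooth max-relative entropy in [2, Appendix K] gives a factor $\varepsilon^{-2}$ and additive terms.

## IV. Conclusion

We have determined how much reversibility can be guaranteed uniformly over quantum boxes. For a round trip from $n$ copies to one:

1. *Bits of asymmetric distinguishability give worst-case trace-distance error $(1+o(1))\sqrt{\ln n/(2n)}$.*
2. *General classical records give worst-case fidelity exactly $n/(n+1)$.*
3. *General classical records give worst-case trace-distance error $\Theta(\ln n/n)$, and attaining this order requires entangled measurements.*

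Some questions remain open. We have found the leading constant in (11) only for well-separated states, and we do not know whether $\varepsilon_n^{\mathsf{all}}=\lambda_n$. Our protocols come from a minimax theorem, and explicit constructions would be desirable. It would also be interesting to know how the error decreases when a few qubits of quantum memory accompany the classical record.

## Appendix A: Background

### 1. Distances and relative entropies

We write $\Vert\cdot\Vert$ for the operator norm and $\{H\le s\}$ for a spectral projection. Scalars in operator expressions stand for multiples of the identity.

We use the following standard facts [17]. For Hermitian $X$, $\operatorname{Tr}[X_+]=\max_{0\le T\le I}\operatorname{Tr}[TX]$. This quantity does not increase under partial trace, and it equals $\frac12\Vert X\Vert_1$ when $X$ is traceless. The fidelity is the largest squared overlap between purifications (Uhlmann's theorem). It is concave in each argument, and $\frac12\Vert\xi-\rho\Vert_1\le\sqrt{1-F(\xi,\rho)}$.

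As in [2],
$$
D_{\min}^\varepsilon(\rho\Vert\sigma):=-\log_2\min\{\operatorname{Tr}[\Lambda\sigma]:0\le\Lambda\le I,\ \operatorname{Tr}[\Lambda\rho]\ge1-\varepsilon\},
$$
and $D_{\max}(\xi\Vert\sigma):=\inf\{\lambda:\xi\le2^\lambda\sigma\}$.

### 2. Dual forms of the round-trip problem

We use Sion's theorem [18] in the following form. Let $X$ and $Y$ be convex subsets of finite-dimensional real spaces, with $X$ compact. If $f$ is continuous, convex in $x$, and concave in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

The classes $\mathsf{sep}$ and $\mathsf{all}$ are compact and convex. Indeed, they consist of the channels whose Choi operators are, respectively, fully separable and separable between input and output. Each such channel has a representation (2) with finitely many outcomes. The class $\mathsf{bit}$ is compact as well.

We enforce $\mathcal N(\sigma^{\otimes n})=\sigma$ with a Hermitian multiplier $W$. Sion's theorem gives
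$$
\varepsilon_n^{\mathsf{all}}(\rho,\sigma)=\sup_{0\le T\le I,\ W}\ \min_{\mathcal N\in\mathsf{all}}\mathcal L(\mathcal N), \tag{A1}
$$
where
$$
\mathcal L(\mathcal N):=\operatorname{Tr}[T(\rho-\mathcal N(\rho^{\otimes n}))]+\operatorname{Tr}[W(\mathcal N(\sigma^{\otimes n})-\sigma)].
$$
Similarly,
$$
F_n^{\mathsf{sep}}(\rho,\sigma)=\inf_W\max_{\mathcal N\in\mathsf{sep}}\Big(F(\mathcal N(\rho^{\otimes n}),\rho)+\operatorname{Tr}[W(\sigma-\mathcal N(\sigma^{\otimes n}))]\Big). \tag{A2}
$$
In (A1) and (A2), the channel may depend on the dual variables, and it need not reproduce $\sigma$. Adding a scalar to $W$ changes nothing.

### 3. The numbers $\lambda_n$

The integral in (10) decreases strictly from $\infty$ to $0$ as its parameter ranges over $(0,\infty)$, so $\lambda_n$ is well defined. Expanding the integrand in powers of $v^n$ turns (10) into
$$
\lambda_n=\sum_{j\ge1}\frac{(1+\lambda_n)^{-j}}{nj+1}.
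$$
Since $nj\le nj+1\le(n+1)j$, we obtain
$$
n\lambda_n\le\ln(1+1/\lambda_n)\le(n+1)\lambda_n.
$$
The first inequality implies
$$
\lambda_n\le\frac{\ln(n+1)}n\qquad(n\ge2). \tag{A3}
$$
Inserting (A3) into the logarithm in the second inequality gives $\lambda_n=(1+o(1))\ln n/n$.

## Appendix B: Achievability for bits and separable measurements

For a Hermitian operator $W$ on one copy, let $\overline W:=\frac1n\sum_{l=1}^nW^{(l)}$. This observable can be measured by measuring each copy in an eigenbasis of $W$.

**Lemma 1.** *Let $G(s):=\operatorname{Tr}[\rho^{\otimes n}\{\overline W\le s\}]$. For every $s\ge\lambda_{\min}(W)$, there is a state $\xi_s$ with*
$$
\operatorname{Tr}[W\xi_s]\le s,\qquad F(\xi_s,\rho)\ge G(s)^{1/n}.
$$

**Proof.** If $G(s)=0$, take a ground state of $W$. Otherwise write $W=\sum_yW_y|y\rangle\langle y|$ and $t_y:=\langle y|\rho|y\rangle$.

Let $U$ be the distribution $t^{\otimes n}$ conditioned on $\frac1n\sum_lW_{y_l}\le s$. Its $n$ marginals equal a common distribution $u$, and $\sum_yu_yW_y\le s$. With relative entropies in bits,
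$$
-\log_2G(s)=D(U\Vert t^{\otimes n})=D(U\Vert u^{\otimes n})+nD(u\Vert t)\ge nD(u\Vert t).
$$

Put $V:=\sum_{y:t_y>0}\sqrt{u_y/t_y}\,|y\rangle\langle y|$ and $\xi_s:=V\rho V$. This is a state with diagonal $u$, so $\operatorname{Tr}[W\xi_s]\le s$. Uhlmann's theorem and Jensen's inequality give
$$
\sqrt{F(\xi_s,\rho)}\ge\operatorname{Tr}[V\rho]=\sum_y\sqrt{u_yt_y}\ge2^{-D(u\Vert t)/2}\ge G(s)^{1/(2n)}.\qquad\blacksquare
$$

### 1. Separable measurements

Fix $W$ in (A2). Measure $\overline W$, and on outcome $s$ prepare $\xi_s$. This channel belongs to $\mathsf{sep}$, and
$$
\operatorname{Tr}[W\mathcal N(\sigma^{\otimes n})]\le\operatorname{Tr}[\overline W\sigma^{\otimes n}]=\operatorname{Tr}[W\sigma].
$$
Let $G_1\le G_2\le\cdots$ be the values of $G$ at the distinct eigenvalues of $\overline W$, and let $G_0:=0$. By concavity,
$$
F(\mathcal N(\rho^{\otimes n}),\rho)\ge\sum_i(G_i-G_{i-1})G_i^{1/n}\ge\int_0^1x^{1/n}dx=\frac n{n+1}.
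$$
Hence $F_n^{\mathsf{all}}\ge F_n^{\mathsf{sep}}\ge n/(n+1)$. The upper bound in (9) follows.

### 2. Bits

Fix $v\in(0,1)$. Let $\Lambda$ be an optimal test for $D_{\min}^{v^n}(\rho^{\otimes n}\Vert\sigma^{\otimes n})$, and put $\beta:=\operatorname{Tr}[\Lambda\sigma^{\otimes n}]$. Comparison with the test $(1-v^n)I$ shows that $\beta<1$. We claim that there is a state $\xi$ with
$$
F(\xi,\rho)\ge v,\qquad\beta\xi\le\sigma. \tag{B1}
$$
This claim implies (7).

Suppose that it fails. The set $\mathcal S:=\{\xi:F(\xi,\rho)\ge v\}$ is compact and convex, and $\min_{\xi\in\mathcal S}\lambda_{\max}(\beta\xi-\sigma)>0$. By the minimax theorem, there is $W\ge0$ with
$$
\beta s>\operatorname{Tr}[W\sigma],\qquad s:=\min_{\xi\in\mathcal S}\operatorname{Tr}[W\xi].
$$
In particular $s>0$.

The event $\overline W<s$ has probability less than $v^n$ under $\rho^{\otimes n}$. Otherwise Lemma 1, applied at the largest eigenvalue of $\overline W$ below $s$, would give a state in $\mathcal S$ with $\operatorname{Tr}[W\xi]<s$. So the test $\{\overline W\ge s\}$ is feasible for $D_{\min}^{v^n}$. By Markov's inequality, its probability under $\sigma^{\otimes n}$ is at most $\operatorname{Tr}[W\sigma]/s<\beta$. This contradicts the optimality of $\Lambda$ and proves (B1).

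Now use the protocol of [2, 6]:
$$
\mathcal N(\theta):=\operatorname{Tr}[\Lambda\theta]\,\xi+\operatorname{Tr}[(I-\Lambda)\theta]\,\frac{\sigma-\beta\xi}{1-\beta}.
$$
It satisfies $\mathcal N(\sigma^{\otimes n})=\sigma$, and under $\rho^{\otimes n}$ it prepares $\xi$ with probability at least $1-v^n$. Its fidelity is therefore at least $v(1-v^n)$. The maximum of this expression, attained at $v^n=1/(n+1)$, is the fidelity in (6).

For the trace distance, let $\Psi$ and $\Phi$ be the rank-one projections onto purifications of $\rho$ and $\xi$ with optimal overlap. Then
$$
\tfrac12\Vert\rho-\mathcal N(\rho^{\otimes n})\Vert_1\le\operatorname{Tr}[(\rho-(1-v^n)\xi)_+]\le\operatorname{Tr}[(\Psi-(1-v^n)\Phi)_+].
$$
On a two-dimensional space containing both purifications, $\Psi-(1-v^n)\Phi$ has trace $v^n$ and determinant $-(1-v^n)(1-F(\xi,\rho))$. Its positive eigenvalue is therefore at most $e_n(v)$. Since $e_n(0)=e_n(1)=1$, this proves $\varepsilon_n^{\mathsf{bit}}\le\min_{v\in[0,1]}e_n(v)$.

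To evaluate the minimum asymptotically, use
$$
\max\Big\{v^n,\sqrt{(1-v)(1-v^n)}\Big\}\le e_n(v)\le v^n+\sqrt{1-v}.
$$
The choice $v=1-\ln n/(2n)$ gives $\min_ve_n(v)\le n^{-1/2}+\sqrt{\ln n/(2n)}$. A minimizer must then have $v^n\le n^{-1/2+o(1)}$, and so $1-v\ge(\frac12-o(1))\ln n/n$. The left inequality gives the matching lower bound.

## Appendix C: Achievability for joint measurements

Throughout this appendix $n\ge2$, and
$$
\delta_k:=\tfrac12\Vert\rho^{\otimes k}-\sigma^{\otimes k}\Vert_1,\qquad\ell:=\lceil32\ln n\rceil.
$$

### 1. Distinguishable boxes

**Proposition 1.** *If $\delta_k\ge1/4$ and $k\ell<n$, then $\varepsilon_n^{\mathsf{all}}(\rho,\sigma)\le\lambda_{n-k\ell}+1/n$.*

**Proof.** Apply a test of bias $\delta_k$ to each of $\ell$ blocks of $k$ copies. Compare the fraction of accepting blocks with the midpoint of its two possible means. By Hoeffding's inequality [19], each error probability of this preliminary test is at most $e^{-2\ell(1/8)^2}\le1/n$.

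Put $n':=n-k\ell$ and $\lambda:=\lambda_{n'}$. Fix $T$ and $W$ in (A1). After a shift, $W=\sum_yW_y|y\rangle\langle y|$ with $0=W_1\le W_2\le\cdots$. If $\operatorname{Tr}[T\rho]=0$, always preparing $|1\rangle$ gives $\mathcal L\le0$.

Otherwise let $|\psi\rangle$ purify $\rho$, and set
$$
|\phi\rangle:=(T\otimes I)|\psi\rangle/\sqrt{\operatorname{Tr}[T\rho]}.
$$
Then $|\langle\psi|\phi\rangle|^2=\operatorname{Tr}[T\rho]$. The Cauchy–Schwarz inequality gives $|\phi\rangle\langle\phi|\le T\otimes I$. Define
$$
f_y:=\Vert(\langle y|\otimes I)|\phi\rangle\Vert^2,\qquad t_y:=\langle y|\rho|y\rangle,\qquad v_y:=t_1+\cdots+t_y,
$$
with $v_0:=0$. Note that $\sum_yf_y\le1$.

Project the first factor of $|\phi\rangle$ onto the span of $|1\rangle,\dots,|y\rangle$, normalize, and let $\xi_y$ be the reduced state. If the projection vanishes, take $\xi_y:=|1\rangle\langle1|$. In both cases,
$$
\operatorname{Tr}[T\xi_y]\ge f_1+\cdots+f_y,\qquad\operatorname{Tr}[W\xi_y]\le W_y.
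$$

The channel $\mathcal N$ runs the preliminary test, and prepares $|1\rangle$ if the test decides for $\sigma$. Otherwise it measures the remaining $n'$ copies in the basis $\{|y\rangle\}$, and prepares $\xi_y$ for the largest outcome $y$.

A maximum of non-negative numbers is at most their sum, so
$$
\operatorname{Tr}[W\mathcal N(\sigma^{\otimes n})]\le\tfrac1n\,n'\operatorname{Tr}[W\sigma]\le\operatorname{Tr}[W\sigma].
$$
Under $\rho^{\otimes n}$, the largest outcome is at least $y$ with probability $1-v_{y-1}^{n'}$. Therefore
$$
\operatorname{Tr}[T\mathcal N(\rho^{\otimes n})]\ge\sum_yf_y(1-v_{y-1}^{n'})-\tfrac1n.
$$
On the other hand,
$$
\operatorname{Tr}[T\rho]\le\Big(\sum_y\sqrt{f_yt_y}\Big)^2\le\Big(\sum_yf_y(1+\lambda-v_{y-1}^{n'})\Big)\Big(\sum_y\frac{t_y}{1+\lambda-v_{y-1}^{n'}}\Big).
$$
The last factor is a lower Riemann sum for the integral defining $\lambda_{n'}$, so it is at most one. Combining the three displays gives $\mathcal L(\mathcal N)\le\lambda+1/n$. $\blacksquare$

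### 2. Nearly indistinguishable boxes

We use the seminorm $\Vert X\Vert_\sigma:=\sqrt{\operatorname{Tr}[\sigma X^\dagger X]}$.

**Lemma 2.** *If $\delta_k\le1/4$, then every Hermitian $Y$ satisfies*
$$
|\operatorname{Tr}[(\rho-\sigma)Y]|\le16\,\delta_k\max\Big\{\frac{\Vert Y\Vert}k,\frac{\Vert Y\Vert_\sigma}{\sqrt k}\Big\}.
$$

**Proof.** Assume $Y\ne0$, and put
$$
X:=\frac{Y-\operatorname{Tr}[\sigma Y]}{2\max\{\Vert Y\Vert,\sqrt k\Vert Y\Vert_\sigma\}},\qquad Z:=I-X^2+iX.
$$
Then $\Vert X\Vert\le1$ and $\operatorname{Tr}[\sigma X^2]\le1/(4k)$. Also $Z^\dagger Z=I-X^2+X^4\le I$.

Let $a:=\operatorname{Tr}[\rho Z]$ and $b:=\operatorname{Tr}[\sigma Z]$. The number $b$ is real and lies in $[1-\frac1{4k},1]$, so $b^{k-1}\ge3/4$. For $0\le j\le k$,
$$
|a^j-b^j|=|\operatorname{Tr}[(\rho^{\otimes j}-\sigma^{\otimes j})Z^{\otimes j}]|\le2\delta_k\le\tfrac12.
$$
Hence $\operatorname{Re}(a^jb^{k-1-j})\ge b^{k-1}-\frac12\ge\frac14$ for $j<k$. The identity
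$$
a^k-b^k=(a-b)\sum_{j=0}^{k-1}a^jb^{k-1-j}
$$
now gives $|a-b|\le8\delta_k/k$. Finally, $\operatorname{Im}(a-b)=\operatorname{Tr}[(\rho-\sigma)X]$. $\blacksquare$

**Proposition 2.** *If $1\le k\le n/(64\ln n)$ and $\delta_k\le1/4$, then $\varepsilon_n^{\mathsf{all}}(\rho,\sigma)\le1765/k$.*

**Proof.** Write $\delta:=\delta_k$. If $\delta=0$, then $\rho=\sigma$ and the error is zero, so assume $\delta>0$.

Fix $T$ and $W$ in (A1). Shift $W$ so that $H:=W-T$ has smallest eigenvalue zero. Let $\xi_0$ be a ground state of $H$, and put $T_0:=T-\operatorname{Tr}[T\xi_0]$. Thus $\Vert T_0\Vert\le1$ and $\operatorname{Tr}[T_0\xi_0]=\operatorname{Tr}[H\xi_0]=0$. Define
$$
\Gamma:=\max_{\mathcal N\in\mathsf{all}}\Big(\operatorname{Tr}[T_0\,\mathcal N(\rho^{\otimes n}-\sigma^{\otimes n})]-\operatorname{Tr}[H\mathcal N(\sigma^{\otimes n})]\Big), \tag{C1}
$$
$$
E:=\Gamma+\operatorname{Tr}[H\sigma]+\tfrac1k.
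$$
Always preparing $\xi_0$ shows that $\Gamma\ge0$, so $E\ge1/k$. Also $\Gamma\le1$, because $0\le T\le I$ and $H\ge0$. Substituting $W=H+T$ into $\mathcal L$ gives
$$
\min_{\mathcal N}\mathcal L(\mathcal N)=\operatorname{Tr}[(\rho-\sigma)T_0]-E+\tfrac1k.
$$
We will show that
$$
\operatorname{Tr}[(\rho-\sigma)T_0]\le84\sqrt{E/k}. \tag{C2}
$$
The proposition follows, since $84\sqrt{E/k}-E\le42^2/k$.

*Step 1: a constraint from binary tests.* Apply a test of bias $\delta$ to $k$ copies. Prepare an arbitrary state $\xi$ on one outcome, and $\xi_0$ on the other. The two possible assignments in (C1) give
$$
\pm\delta\operatorname{Tr}[T_0\xi]-\operatorname{Tr}[H\xi]\le\Gamma.
$$
Since $\xi$ is arbitrary, $\pm\delta T_0\le H+\Gamma$.

Let $P:=\{H\le1\}$, $Q:=I-P$, and $B:=P(H+\Gamma)$. Then
$$
\pm\delta\,PT_0P\le B,\qquad0\le B\le2,\qquad\operatorname{Tr}[\sigma B]\le E,\qquad\operatorname{Tr}[\sigma Q]\le E. \tag{C3}
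$$
Apply Lemma 2 to $B$, using $\Vert B\Vert_\sigma^2\le2E$ and $1/k\le E$. This gives
$$
\operatorname{Tr}[\rho B]\le9E. \tag{C4}
$$

*Step 2: splitting the off-diagonal block.* For integers $i\ge0$, let
$$
\Pi_i:=\{H\le2^i\},\qquad r_i:=\lambda_{\max}(T_0-2^{-i}H).
$$
The numbers $r_i$ are non-decreasing and lie in $[0,1]$. The operator
$$
Z_i:=\Pi_i(r_i+2^{-i}H-T_0)\Pi_i
$$
is positive semi-definite. It satisfies $Z_i\le2$, because $r_i-T_0\le\lambda_{\max}(T_0)-T_0\le1$.

For any projection $R\le\Pi_i-P$, the operator $K:=PT_0R$ equals $-PZ_iR$. Using (C3) and $\delta\le1/4$, we get
$$
KK^\dagger\le PZ_i^2P\le2PZ_iP\le2(r_i+B+B/\delta)\le2r_i+3B/\delta. \tag{C5}
$$
We also have $K^\dagger K\le R$.

For $j\ge0$, set $s_j:=14\cdot2^jE/\delta$. Partition the positive integers into the intervals
$$
I_0:=\{i\ge1:r_i\le s_0\},\qquad I_j:=\{i\ge1:s_{j-1}<r_i\le s_j\}\quad(j\ge1).
$$
Let $\mathcal J$ be the set of $j\ge1$ for which $I_j$ is non-empty. Every $j\in\mathcal J$ satisfies $2^j/k<s_{j-1}<1$, so
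$$
|\mathcal J|\le\log_2k. \tag{C6}
$$

Put $Q_j:=\sum_{i\in I_j}(\Pi_i-\Pi_{i-1})$ and $K_j:=PT_0Q_j$. The $Q_j$ sum to $Q$, and therefore
$$
T_0=Y+\sum_{j\in\mathcal J}(K_j+K_j^\dagger),\qquad Y:=PT_0P+QT_0Q+K_0+K_0^\dagger. \tag{C7}
$$
Each non-zero $Q_j$ satisfies $Q_j\le\Pi_i-P$ for some $i\in I_j$. So (C3)–(C5) give
$$
\operatorname{Tr}[\sigma K_0K_0^\dagger]\le31E/\delta,\qquad
\operatorname{Tr}[\rho K_jK_j^\dagger]\le2s_j+27E/\delta\le3s_j\quad(j\in\mathcal J). \tag{C8}
$$

*Step 3: the contribution of $Y$.* By (C3), $\delta PT_0P=B^{1/2}VB^{1/2}$ for a Hermitian contraction $V$. Hence $(\delta PT_0P)^2\le2B$. Both $\Vert QT_0Q\Vert_\sigma$ and $\Vert K_0\Vert_\sigma$ are at most $\sqrt{\operatorname{Tr}[\sigma Q]}\le\sqrt E$. Together with (C8), this gives
$$
\delta\Vert Y\Vert_\sigma\le\big(\sqrt2+2\delta+\sqrt{31\delta}\big)\sqrt E\le5\sqrt E.
$$
Also $\Vert Y\Vert\le2$. Since $1/k\le\sqrt{E/k}$, Lemma 2 yields
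$$
|\operatorname{Tr}[(\rho-\sigma)Y]|\le80\sqrt{E/k}. \tag{C9}
$$
If $\mathcal J$ is empty, this proves (C2). Assume from now on that it is not.

*Step 4: a joint measurement.* For $j\in\mathcal J$, define
$$
\gamma_j:=2^{\min I_j},\qquad
L_j:=\frac1{\sqrt n}\sum_{l=1}^n\big(K_j-\operatorname{Tr}[\sigma K_j]\big)^{(l)},\qquad
\nu_j:=n\,|\operatorname{Tr}[(\rho-\sigma)K_j]|^2.
$$
Expanding the products over copies, and using (C8), gives
$$
\operatorname{Tr}[\sigma^{\otimes n}L_j^\dagger L_j]\le\operatorname{Tr}[\sigma K_j^\dagger K_j]\le\operatorname{Tr}[\sigma Q_j],
$$
$$
|\operatorname{Tr}[\rho^{\otimes n}L_j]|^2=\nu_j,\qquad
\operatorname{Tr}[\rho^{\otimes n}L_jL_j^\dagger]\le\nu_j+3s_j. \tag{C10}
$$
The observable to be measured is
$$
A:=\sum_{j\in\mathcal J}\gamma_jL_j^\dagger L_j.
$$
On the range of $Q_j$ we have $H\ge\gamma_j/2$. Consequently $\operatorname{Tr}[\sigma^{\otimes n}A]\le2\operatorname{Tr}[H\sigma]$.

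For $x\ge0$, put
$$
u(x):=\max_{j\in\mathcal J}\min\{s_j/2,\ x/\gamma_j\}.
$$
Since $\gamma_j\ge2$, we have $u(x)\le x/2$. There is a state $\zeta_x$ with
$$
\operatorname{Tr}[T_0\zeta_x]=u(x),\qquad\operatorname{Tr}[H\zeta_x]\le x.
$$
To construct it, take a maximizing $j$ and a normalized top eigenvector $|w\rangle$ of $T_0-H/\gamma_j$. Its eigenvalue exceeds $s_{j-1}=s_j/2$, so
$$
\mu:=\langle w|T_0|w\rangle\ge s_j/2+\langle w|H|w\rangle/\gamma_j.
$$
Mix $|w\rangle\langle w|$, with weight $u(x)/\mu\le1$, with $\xi_0$. The mean of $T_0$ is then $u(x)$, and the mean of $H$ is at most $\gamma_ju(x)\le x$.

Insert into (C1) the channel that measures $A$ and prepares $\zeta_x$ on outcome $x$. This gives
$$
\operatorname{Tr}[\rho^{\otimes n}u(A)]\le\Gamma+\tfrac32\operatorname{Tr}[\sigma^{\otimes n}A]\le3E. \tag{C11}
$$

*Step 5: the contribution of the $K_j$.* Distinct $s_j$ differ by a factor of at least two, and so do distinct $\gamma_j$. Splitting the terms into two geometric sums therefore gives
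$$
\sum_{j\in\mathcal J}\min\{s_j/2,x/\gamma_j\}\le4u(x).
$$
The function $g_j(y):=\frac{s_j}2\,y\,(\frac{s_j}2+y)^{-1}$ is operator monotone on $[0,\infty)$, and $g_j(y)\le\min\{s_j/2,y\}$. Since $A/\gamma_j\ge L_j^\dagger L_j$, it follows that
$$
4u(A)\ge\sum_jg_j(A/\gamma_j)\ge\sum_jg_j(L_j^\dagger L_j)=\sum_j\frac{s_j}2\,L_j^\dagger\Big(\frac{s_j}2+L_jL_j^\dagger\Big)^{-1}L_j.
$$

For a state $\theta$ and an operator $S>0$, the Cauchy–Schwarz inequality gives
$$
|\operatorname{Tr}[\theta L]|^2\le\operatorname{Tr}[\theta S]\operatorname{Tr}[\theta L^\dagger S^{-1}L].
$$
Apply this with $\theta=\rho^{\otimes n}$, $L=L_j$, and $S=s_j/2+L_jL_j^\dagger$. By (C10) and (C11),
$$
\sum_{j\in\mathcal J}\frac{s_j\nu_j}{7s_j+2\nu_j}\le12E.
$$
If $\nu_j\ge s_j$ for some $j$, that term alone would be at least $s_j/9\ge112E/9>12E$. So $\nu_j<s_j$ for all $j$, and each term is at least $\nu_j/9$. Hence $\sum_j\nu_j\le108E$.

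By (C6) and the assumption on $k$, we have $|\mathcal J|/n\le1/(44k)$. Therefore
$$
2\sum_{j\in\mathcal J}|\operatorname{Tr}[(\rho-\sigma)K_j]|\le2\sqrt{108E|\mathcal J|/n}\le4\sqrt{E/k}.
$$
Together with (C7) and (C9), this proves (C2). $\blacksquare$

### 3. The upper bounds in Theorem 3

Take $k:=\lfloor n/(2\ell)\rfloor$ and $C:=2.4\times10^5$. If $k=0$, then $C\ln n/n>1$ and the bound is trivial. Otherwise $n\ge3$ and $\ell\le33\ln n$, so
$$
\frac n{132\ln n}\le k\le\frac n{64\ln n}.
$$
If $\delta_k\ge1/4$, then $n-k\ell\ge n/2$, and Proposition 1 with (A3) gives error at most $(2\ln n+1)/n$. If $\delta_k<1/4$, Proposition 2 gives error at most $1765\cdot132\,\ln n/n$. Both bounds are at most $C\ln n/n$.

For boxes with $\delta_1\ge1/4$, use Proposition 1 with $k=1$ instead. For large $n$ it gives error at most $\lambda_{n-\ell}+1/n=(1+o(1))\ln n/n$.

## Appendix D: Converse bounds

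### 1. Bits and joint measurements

Fix $m\ge1$ and $d\ge2$, and put $N:=nm$. We consider round trips from $N$ copies to $m$ copies. The case $m=1$ gives the bounds in Theorems 1–3.

On $\mathbb C^d$, let $\Pi_j:=\sum_{i\le j}|i\rangle\langle i|$. Choose a pure state $\rho=|\psi\rangle\langle\psi|$ with
$$
\langle\psi|\Pi_j|\psi\rangle=(j/d)^{1/m},\qquad j=0,\dots,d.
$$
For small $\eta>0$, let $\sigma_\eta:=\sum_jw_j|j\rangle\langle j|$, where $w_j:=\eta^{(N+1)^j}$ for $j\ge2$ and $w_1$ normalizes the state. The weights decrease in $j$, and $w_{j+1}/w_j^N\to0$ as $\eta\to0$.

Write $R_j:=\Pi_j^{\otimes N}$ and $S_j:=\Pi_j^{\otimes m}$. For $1\le j<d$ we have $R_j\le w_j^{-N}\sigma_\eta^{\otimes N}$. Any channel with $\mathcal N_\eta(\sigma_\eta^{\otimes N})=\sigma_\eta^{\otimes m}$ therefore satisfies
$$
\operatorname{Tr}[(I-S_j)\mathcal N_\eta(R_j)]\le md\,w_{j+1}/w_j^N.
$$

Let $\mathcal N_\eta$ be optimal for the class and the error criterion under consideration. By compactness, a subsequence converges as $\eta\to0$ to a channel $\mathcal N$ in the same class, and
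$$
\operatorname{Tr}[(I-S_j)\mathcal N(R_j)]=0\qquad(1\le j<d). \tag{D1}
$$
Since $\rho$ does not depend on $\eta$, it suffices to bound the error and fidelity of $\tau:=\mathcal N(\rho^{\otimes N})$.

Write $\mathcal N$ as in (2). Define the *level* of an outcome $x$ to be the least $j$ for which $\xi_x$ is supported in the range of $S_j$. By (D1), an outcome of level at least $j$ has $\Lambda_xR_{j-1}=0$. The POVM elements of all such outcomes thus sum to at most $I-R_{j-1}$. So the probability $p_j$, under $\rho^{\otimes N}$, that the level is at least $j$ obeys
$$
p_j\le1-\Big(\frac{j-1}d\Big)^n. \tag{D2}
$$

The vectors $|b_j\rangle:=\sqrt d\,(S_j-S_{j-1})|\psi\rangle^{\otimes m}$ are orthonormal, and $|\psi\rangle^{\otimes m}=d^{-1/2}\sum_j|b_j\rangle$. For $|\phi\rangle=\sum_jc_j|b_j\rangle$, an outcome of level $i$ has $\langle\phi|\xi_x|\phi\rangle\le\sum_{j\le i}|c_j|^2$. Averaging over outcomes gives
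$$
\langle\phi|\tau|\phi\rangle\le\sum_j|c_j|^2p_j. \tag{D3}
$$
In particular,
$$
F(\tau,\rho^{\otimes m})\le\frac1d\sum_jp_j. \tag{D4}
$$

For $\lambda>0$, choose $c_j=d^{-1/2}/(\lambda+p_j)$ and put $\Sigma(\lambda):=\frac1d\sum_j(\lambda+p_j)^{-1}$. Then (D3) gives
$$
\langle\phi|(\rho^{\otimes m}-\tau)|\phi\rangle\ge\Sigma(\lambda)^2-\Sigma(\lambda)+\lambda\langle\phi|\phi\rangle.
$$
Consequently,
$$
\Sigma(\lambda)\ge1\quad\Longrightarrow\quad\tfrac12\Vert\tau-\rho^{\otimes m}\Vert_1\ge\lambda. \tag{D5}
$$

*The class $\mathsf{all}$.* Equations (D2) and (D4) give $F\le\frac n{n+1}+\frac1d$. Letting $d\to\infty$ completes the proof of (8).

If $0<\lambda<\lambda_n$, then (D2) bounds $\Sigma(\lambda)$ from below by a Riemann sum converging to $\int_0^1(1+\lambda-v^n)^{-1}dv>1$. So (D5) applies for large $d$, which proves the lower bound in (11).

For $m=1$, we have $\frac12\Vert\rho-\sigma_\eta\Vert_1\to\sqrt{1-1/d}>\frac14$. The lower bound therefore also holds for the restricted family in Theorem 3.

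*The class $\mathsf{bit}$.* Since $p_2<1$, one of the two outcomes has level one. Let $i$ be the level of the other, and put $v:=(i-1)/d$. Then $p_j=0$ for $j>i$, and $p_j=p_i\le1-v^n$ for $2\le j\le i$. By (D4),
$$
F(\tau,\rho^{\otimes m})\le v(1-v^n)+\tfrac1d.
$$
Letting $d\to\infty$ proves the converse for the fidelity in (6). Moreover,
$$
\Sigma(\lambda)\ge\frac v{1+\lambda-v^n}+\frac{1-v}\lambda-\frac1{d\lambda}.
$$
The sum of the first two terms decreases strictly in $\lambda$, and equals one at $\lambda=e_n(v)$. Fix $0<\lambda<\min_ve_n(v)$. By compactness, this sum exceeds one by a positive margin that is uniform in $v\in[0,1]$. So (D5) applies for large $d$, which completes the proof of Theorem 1.

### 2. Separable measurements

Put $\kappa:=1/(20n)$, and consider the qubit box
$$
\sigma:=\begin{pmatrix}1-\kappa&0\\0&\kappa\end{pmatrix},\qquad
\rho:=\sigma+\sqrt{\kappa(1-\kappa)}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
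$$
For a non-zero vector $e=(e_0,e_1)$, let $p:=\langle e|\rho|e\rangle$ and $q:=\langle e|\sigma|e\rangle$. Then
$$
(p-q)^2\le4\kappa(1-\kappa)|e_0|^2|e_1|^2\le4\kappa q|e_1|^2.
$$
It follows that
$$
\frac{p^2}q\le\langle e|X|e\rangle,\qquad X:=2\rho-\sigma+4\kappa|1\rangle\langle1|. \tag{D6}
$$

Take any round trip in $\mathsf{sep}$, and refine its POVM into non-zero product operators of rank one. Let $p_x$ and $q_x$ be the outcome probabilities under $\rho^{\otimes n}$ and $\sigma^{\otimes n}$. Multiplying (D6) over the copies and summing over $x$ gives
$$
\sum_x\frac{(p_x-q_x)^2}{q_x}\le(\operatorname{Tr}X)^n-1=(1+4\kappa)^n-1\le e^{1/5}-1.
$$

Let $z_x:=\langle0|\xi_x|1\rangle$. Positivity of $\xi_x$ gives $|z_x|^2\le\langle1|\xi_x|1\rangle$. The constraint $\sum_xq_x\xi_x=\sigma$ thus implies $\sum_xq_xz_x=0$ and $\sum_xq_x|z_x|^2\le\kappa$. By the Cauchy–Schwarz inequality,
$$
|\langle0|\mathcal N(\rho^{\otimes n})|1\rangle|=\Big|\sum_x(p_x-q_x)z_x\Big|\le\sqrt{(e^{1/5}-1)\kappa}.
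$$
The trace distance between two qubit states is at least the modulus of the difference of their off-diagonal entries. Hence
$$
\varepsilon_n^{\mathsf{sep}}(\rho,\sigma)\ge\sqrt\kappa\Big(\sqrt{1-\kappa}-\sqrt{e^{1/5}-1}\Big)\ge\frac{\sqrt\kappa}2\ge\frac1{9\sqrt n}.
$$
This proves the lower bound in (9) and completes the proof of Theorem 2.
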